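\documentclass[preprint,a4paper,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\begin{frontmatter}

\title{Kelly's Decomposition Without Slowdown:\\
One Bidding Rule and Its Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Kelly's decomposition of network utility maximization, users submit
bids and the network returns proportionally fair rates. Alternating the
two steps can oscillate. Akhil and Sundaresan (2016) obtained convergence
by slowing the network down with vanishing step sizes. We ask whether the
users can instead stabilize the iteration on their own, and show that they
can. We give one bidding rule that has no step size, depends only on a
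user's own bid, throughput and utility, and runs on the user's own clock.
The rates are always feasible, and they converge to the system optimum on
every network for all differentiable, strictly concave, increasing
utilities. For arbitrary nondecreasing concave utilities vanishing at
zero, the time-averaged rates have relative error at most $2\tau(\ln n)/t$
at time $t$, where $n$ is the number of users and $\tau$ is the longest
time between a user's updates. The bound involves neither the topology,
nor the capacities, nor the curvature of the utilities. With synchronous
updates it is optimal up to a constant factor: for $n\ge\epsilon^{-10}$,
even a randomized coordinator who knows all the utilities needs
$\Omega(\epsilon^{-1}\ln n)$ rounds of bidding to reach relative error
$\epsilon$.
\end{abstract}
\end{frontmatter}

\section{Introduction and the main results}

\subsection{Background}

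A network is shared by users $e\in[n]=\{1,\dots,n\}$, each with one route.
It is described by a $0$--$1$ link-route incidence matrix $A$ and a vector
$c$ of positive link capacities. The feasible rates form the set
$\cA=\{x\ge0: Ax\le c\}$. User $e$ has a concave utility $w_e$, and the
system problem is
\begin{equation}\label{eq:system}
 W^\star=\max_{x\in\cA}W(x),\qquad W(x)=\sum_{e}w_e(x_e).
\end{equation}
We write $x^\star$ for a maximizer. Each utility is private to its user,
and $(A,c)$ is private to the network.

Kelly \cite{Kel} separated the two kinds of information. User $e$
announces a willingness to pay, or \emph{bid}, $p_e>0$. The network
answers with the proportionally fair allocation
\[
 N(p)=\arg\max_{y\in\cA}\sum_e p_e\ln y_e .
\]
The vector $y=N(p)$ is positive, and first-order optimality gives
\begin{equation}\label{eq:pf}
 \sum_e p_e\frac{z_e}{y_e}\le\sum_e p_e\qquad\text{for all }z\in\cA .
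\end{equation}
User $e$ thus pays $\lambda_e=p_e/y_e$ per unit rate. Kelly showed that
suitable bids support $x^\star$. Kelly, Maulloo and Tan \cite{KMT} gave
dynamics that solve a relaxation of \eqref{eq:system}.

\subsection{The question and its motivation}

There are two classical ways for a user to revise a bid. The user may bid
$y_ew_e'(y_e)$, or may bid for the rate that is best at the price
$\lambda_e$. Both can fail. Take two users on a link of unit capacity,
with $w_e'(s)=s^{-\alpha}$. The first update maps $y_1/y_2$ to
$(y_1/y_2)^{1-\alpha}$, which is unstable for $\alpha>2$. The second maps
the price $\lambda$ to $2\lambda^{1-1/\alpha}$, which is unstable for
$\alpha<1/2$.

Akhil and Sundaresan \cite{AS} keep the first update and let the network
move only a fraction of order $1/k$ of the way to $N(p)$ in round $k$.
They prove that the iterates are feasible and converge to $x^\star$. They
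also show that a constant fraction can lead to a cycle, and conclude that
slowing down is essential. Their counterexample, however, concerns one
particular user update. This leads to the following question.
\begin{quote}
\emph{Suppose the network never slows down and always supplies $N(p)$. Is
there a single rule by which uncoordinated users reach the optimum, for
all networks and all concave utilities? If so, how many more rounds do
they need than users who pool their information?}
\end{quote}

\subsection{Most relevant related works}

Mo and Walrand \cite{MW} implement $N(p)$ for fixed $p$ by window control.
La and Anantharam \cite{LA} alternate the user and network problems. As
noted in \cite{AS}, their convergence proof for that algorithm covers a
single link and a restricted class of utilities. Hou and Kumar \cite{HK}
damp the best response by a constant and show that positive fixed points
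are optimal. The result of \cite{AS} covers general networks, with
synchronous updates and no convergence rate.

Rates are known for algorithms that work with link prices. Yu and Neely
\cite{YN} obtain error and constraint violation $O(1/t)$. Turan and
Alizadeh \cite{TA} keep the iterates feasible and obtain sublinear regret.
The constants in both depend on the instance. Mara\v{s}evi\'c et al.\
\cite{MSZ} obtain polylogarithmic dependence on the instance for
$\alpha$-fair utilities. A step of these methods is cheaper than an
evaluation of $N$, so their iteration counts and ours measure different
things.

The closest ideas come from outside networking. For linear utilities our
rule reduces to the first classical update, and the iteration is an
alternating minimization in the sense of Csisz\'ar and Tusn\'ady
\cite{CT}, for which a $(\ln n)/k$ bound is standard. We take the relative
entropy of bids as our potential from the analysis of proportional
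response in Fisher markets \cite{Zha,BDX}. That analysis has been extended
to CES utilities, with damping for complements \cite{CCT}, to quasi-linear
buyers \cite{GK}, and to asynchronous linear markets \cite{KLN}. Our key
identity resembles the Fej\'er inequality for Douglas--Rachford splitting
\cite{LM}, with products in place of sums.

For linear utilities, evaluating $N(p)$ amounts to a gradient query to
$\min_{y\in\cA}\sum_ep_e\ln(p_e/y_e)$, which is convex and smooth relative
to entropy. Aguirre and Ostrovskii \cite{AO} recently proved an
$\Omega(1/\epsilon)$ lower bound for deterministic minimization of
entropy-smooth functions. We borrow their idea of hiding the good
coordinates where past queries have little mass, and the classical device
of increasing offsets \cite{NY}. Our bound has the additional factor
$\ln n$, allows randomization, and holds for $0$--$1$ routing matrices.

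\subsection{The main results}

Each user $e$ divides $[0,\infty)$ into consecutive \emph{windows}. Their
lengths $\tau_{e,1}\ge\tau_{e,2}\ge\cdots$ have a positive infimum. For
example, every user may have its own period and phase, with the phase
absorbed into a longer first window. Let $\tau=\max_e\tau_{e,1}$. No user
needs to know $\tau$ or $n$.

\begin{algorithm}\label{alg}
\leavevmode
\begin{enumerate}
\item Start from bids $p_e(0)>0$.
\item Network update: at every time $t$, supply $y(t)=N(p(t))$.
\item User update: user $e$ holds its bid $p$ fixed during a window and
measures its average rate $u$ over that window. It then changes its bid to
\begin{equation}\label{eq:rule}
 p^+=p\,\frac{\xi}{u},\qquad\text{where}\quad
 \xi=\arg\max_{s\ge0}\Big\{w_e(s)-\frac p2\Big(\frac su\Big)^2\Big\}.
\end{equation}
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:conv}
Let each $w_e$ be increasing, strictly concave and differentiable on
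$(0,\infty)$, with $w_e(0)=w_e(0+)$, possibly $-\infty$. From any positive
initial bids, Algorithm \ref{alg} satisfies $y(t)\to x^\star$ as
$t\to\infty$.
\end{thm}

The next result needs neither smoothness nor strict concavity. Let
$x(t)=\frac1t\int_0^ty(s)\,ds$, and let $y^\circ=N(1,\dots,1)$ be the
allocation under equal bids.

\begin{thm}\label{thm:rate}
Let $n\ge3$. Let each $w_e$ be continuous, concave and nondecreasing on
$[0,\infty)$, with $w_e(0)=0$ and $w_e\not\equiv0$. If
$p_e(0)=w_e(y_e^\circ)$ for all $e$, then for every $t>0$,
\[
 W(x(t))\ge\Big(1-\frac{2\tau\ln n}{t}\Big)W^\star .
\]
\end{thm}

The proofs of these two theorems apply to any compact convex
$\cA\subset\mathbb R_+^n$ that contains a positive vector.

For the converse, a \emph{protocol} is a randomized procedure that knows
$n$, $\epsilon$ and all the utilities, but not the network. In each
\emph{round} it chooses a positive bid vector $p$ and observes $N(p)$.
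Finally it outputs any vector $\hat x$. It \emph{succeeds} if
$\hat x\in\cA$ and $W(\hat x)\ge(1-\epsilon)W^\star$.

\begin{thm}\label{thm:lower}
There is an $n_0$ such that the following holds for $n\ge n_0$ and
$n^{-1/10}\le\epsilon\le1/80$. Let $w_e(s)=\ln(1+s)$ for all $e$. There is
a distribution on networks $(A,c)$, with $A$ a $0$--$1$ matrix, on which
every protocol using at most $(\ln n)/(1000\epsilon)$ rounds succeeds with
probability at most $1/10$.
\end{thm}

\subsection{The question is now answered}

Theorem \ref{thm:conv} shows that the network need not slow down. It also
retains the three properties sought in \cite{AS}: the rates are feasible
at all times, the limit solves the unrelaxed problem, and the iteration is
not trapped on a facet.

If all windows have length one, then
$x(k+1)=x(k)+\frac1{k+1}(y(k)-x(k))$. This is the averaging performed by
the network in \cite{AS}, but here it is not fed back to the users. By
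Theorem \ref{thm:rate}, $1+\lceil2\epsilon^{-1}\ln n\rceil$ rounds
suffice. In the range of Theorem \ref{thm:lower}, the worst-case round
complexity of Kelly's decomposition is therefore
$\Theta(\epsilon^{-1}\ln n)$. Shared utilities, memory and randomization
together save at most a constant factor.

\subsection{Nontriviality of the contribution}

1) \emph{The rule finds its own damping}. In the plane of rate and price,
rule \eqref{eq:rule} scales the observed point $(u,p/u)$ along its ray
from the origin until it meets the user's demand curve. It scales the bid
by the same factor. If $w'(s)=s^{-\alpha}$, this gives
\[
 p^+=p^{\alpha/(1+\alpha)}\,\big(uw'(u)\big)^{1/(1+\alpha)} .
\]
If $w(s)=\min\{s,1\}$, it gives $p^+=\min\{u,p/u\}$. A general utility
passes between such regimes, and nobody knows in advance which one governs
the optimum.

2) \emph{The analysis treats one user at a time}. Lemma \ref{lem:path}
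holds for an arbitrary path of supplied rates. The users are coupled only
through \eqref{eq:pf}, which is why their clocks need not agree.

3) \emph{Routing matrices contain zeros}. Users who avoid the priced links
can obtain substantial rates with tiny bids. A protocol could exploit this
to expose many links in one round, and the lower bound has to prevent it.

\subsection{Organization}

Section \ref{sec:conv} proves Theorems \ref{thm:conv} and \ref{thm:rate}.
Section \ref{sec:lower} proves Theorem \ref{thm:lower}, and Section
\ref{sec:concl} concludes. \ref{app} treats a network that computes $N(p)$
only approximately.

\section{Proof of Convergence}\label{sec:conv}

We first prove an exact identity for one update and sum it along a user's
trajectory. The resulting inequality compares the user with a reference
rate, price and bid. Taking the equilibrium as the reference yields
Theorem \ref{thm:conv}. Taking a reference rate halfway between $x(t)$ and
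$x^\star$ yields Theorem \ref{thm:rate}.

\subsection{An identity for one update}

Fix a user and drop the index $e$. Under the assumptions of either
theorem, the maximizer $\xi$ in \eqref{eq:rule} is unique and positive.
Put $r=\xi/u$ and $\sigma=rp/u$. Writing $\partial w$ for the set of
supergradients, we have
\begin{equation}\label{eq:foc}
 \sigma\in\partial w(\xi),\qquad p^+=rp=u\sigma,\qquad \xi\sigma=r^2p .
\end{equation}
For $q\ge0$ and $p,r>0$, define the nonnegative functions
\[
 D(q\|p)=q\ln\frac qp-q+p,\qquad \phi(r)=\ln r-1+\frac1r ,
\]
with $0\ln0=0$. Note that $\phi(r)\to0$ only if $r\to1$.

\begin{defn}
A triple $(z,\nu,q)$ of nonnegative numbers is \emph{admissible} for $w$ if
\[
 \Delta(\xi,\sigma):=z\sigma+\nu\xi-\xi\sigma-q\ge0
 \qquad\text{for all }\xi>0,\ \sigma\in\partial w(\xi).
\]
\end{defn}

\begin{lemma}\label{lem:step}
For an admissible triple and any $p,u>0$, the update \eqref{eq:rule}
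satisfies
\[
 q+p-z\frac pu-\nu u=D(q\|p)-D(q\|p^+)-E,
\]
where $E=q\,\phi(r)+\Delta(\xi,\sigma)/r\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:foc},
$zp/u+\nu u=(z\sigma+\nu\xi)/r=(\Delta+q)/r+rp$. The left side is
therefore $q(1-1/r)+(1-r)p-\Delta/r$. Now use
$D(q\|p)-D(q\|p^+)=q\ln r+(1-r)p$.
\end{proof}

\subsection{The trajectory of one user}

In this subsection a subscript $j$ refers to the user's $j$th window.

\begin{lemma}\label{lem:path}
Let $(z,\nu,q)$ be admissible, and let the user receive any positive,
bounded, measurable rate $y(\cdot)$. If $J$ windows are complete at time
$t$, then
\[
 \int_0^t\Big(q+p(s)-z\frac{p(s)}{y(s)}-\nu y(s)\Big)ds
 \le\tau D(q\|p(0))-\sum_{j\le J}\tau_jE_j .
\]
\end{lemma}

\begin{proof}
Let $D_j=D(q\|p_j)$. By Jensen's inequality, the average of $1/y$ over
window $j$ is at least $1/u_j$. By Lemma \ref{lem:step}, that window
contributes at most $\tau_j(D_j-D_{j+1}-E_j)$ to the integral. Apply the
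same argument to the elapsed part of window $J+1$, with a hypothetical
update at time $t$, and discard the nonpositive terms. That part
contributes at most $\tau_{J+1}D_{J+1}$. Finally,
\[
 \sum_{j\le J}\tau_j(D_j-D_{j+1})+\tau_{J+1}D_{J+1}
 =\tau_1D_1-\sum_{j\le J}(\tau_j-\tau_{j+1})D_{j+1}\le\tau D_1 .\qedhere
\]
\end{proof}

\subsection{Convergence analysis}

Assume the hypotheses of Theorem \ref{thm:conv}. Since $\cA$ contains a
positive vector, the optimality condition for concave maximization
\cite[Thm.~27.4]{Roc} provides finite supergradients
$\lambda_e^\star\in\partial w_e(x_e^\star)$ such that
\begin{equation}\label{eq:opt}
 \sum_e\lambda_e^\star(y_e-x_e^\star)\le0\qquad\text{for all }y\in\cA .
\end{equation}
Here $\lambda_e^\star=w_e'(x_e^\star)>0$ if $x_e^\star>0$, and
$\lambda_e^\star\ge w_e'(0+)>0$ otherwise. Put
$p_e^\star=\lambda_e^\star x_e^\star$.

\begin{lemma}\label{lem:bids}
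The bids converge: $p(t)\to p^\star$.
\end{lemma}

\begin{proof}
The triple $(x_e^\star,\lambda_e^\star,p_e^\star)$ is admissible, because
for it $\Delta=(\xi-x_e^\star)(\lambda_e^\star-w_e'(\xi))\ge0$. Sum Lemma
\ref{lem:path} over the users. The total integrand is
\[
 \sum_e\Big(p_e-p_e\frac{x_e^\star}{y_e}\Big)
 +\sum_e\lambda_e^\star(x_e^\star-y_e),
\]
which is nonnegative by \eqref{eq:pf} and \eqref{eq:opt}. Hence
$\sum_e\sum_j\tau_{e,j}E_{e,j}<\infty$, and so $E_{e,j}\to0$ for each $e$.
Fix a user and drop its index.

Suppose $x^\star>0$. Then $\phi(r_j)\to0$, so $r_j\to1$ and
$\Delta_j\to0$. As $w'$ is strictly decreasing, $\xi_j\to x^\star$. The
derivative of a differentiable concave function is continuous, so
$p_{j+1}=\xi_jw'(\xi_j)/r_j\to p^\star$.

Suppose $x^\star=0$. Then $E_j=u_j(\lambda^\star-w'(\xi_j))\to0$. Also
$p_{j+1}=u_jw'(\xi_j)\le\lambda^\star u_j$, so the bids are bounded and it
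suffices to show $u_j\to0$. If $u_j$ stayed away from zero along a
subsequence, then along it $w'(\xi_j)\to\lambda^\star\ge w'(0+)$, which
forces $\xi_j\to0$. But then $w'(\xi_j)=p_j\xi_j/u_j^2\to0$, contradicting
$\lambda^\star>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $v\in\cA$ be a limit point of $y(t)$ as $t\to\infty$, and let
$S=\{e:x_e^\star>0\}$. Pass to the limit in \eqref{eq:pf} with
$z=x^\star$, using Lemma \ref{lem:bids}. This shows that $v_e>0$ on $S$
and that $\sum_{e\in S}p_e^\star x_e^\star/v_e\le\sum_ep_e^\star$. Adding
\eqref{eq:opt} with $y=v$ gives
\[
 \sum_{e\in S}p_e^\star\Big(\frac{x_e^\star}{v_e}+\frac{v_e}{x_e^\star}-2\Big)
 +\sum_{e\notin S}\lambda_e^\star v_e\le0 .
\]
Every term is nonnegative, so every term vanishes and $v=x^\star$. Since
$\cA$ is compact, $y(t)\to x^\star$.
\end{proof}

\subsection{Speed of convergence}

Now assume the hypotheses of Theorem \ref{thm:rate}. We need admissible
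triples that measure differences of utility. The natural choice can have
$q<0$ for a user who receives more than its optimal rate. Moving the
reference rate only halfway allows this to be repaired.

\begin{lemma}\label{lem:mid}
Let $a\ge0$, $b>0$ and $z=(a+b)/2$. There is an admissible triple
$(z,\nu,q)$ with
\[
 q-\nu b=\tfrac12\big(w(a)-w(b)\big)\qquad\text{and}\qquad q\le w(z).
\]
\end{lemma}

\begin{proof}
Let $g=\frac12(w(a)-w(b))$, so that $g\le w(z)-w(b)$ by concavity. Pick
$\nu_0\in\partial w(b)$. Then $0\le\nu_0b\le w(b)$.

\emph{Case 1: $\nu_0b+g\ge0$.} Take $\nu=\nu_0$ and $q=\nu b+g$. Then
$q\le w(b)+g\le w(z)$. For $\sigma\in\partial w(\xi)$,
\[
 w(z)\le w(\xi)+\sigma(z-\xi)\le w(b)+\nu(\xi-b)+\sigma(z-\xi).
\]
Hence $q\le\nu b+w(z)-w(b)\le\nu\xi+\sigma(z-\xi)$, as required.

\emph{Case 2: $\nu_0b+g<0$.} Then $a<b$. Take $\nu=-g/b>\nu_0$ and $q=0$.
We must show that $\sigma(\xi-z)\le\nu\xi$ for $\sigma\in\partial w(\xi)$.
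This is clear if $\xi\le z$. It is also clear if $\xi>b$, since then
$0\le\sigma\le\nu_0$. For $z<\xi\le b$ we have
\begin{align*}
 \sigma(\xi-a)&\le w(\xi)-w(a)\le w(b)-w(a)=2\nu b,\\
 \xi(\xi-a)-2b(\xi-z)&=(b-\xi)^2+a(b-\xi)\ge0 .
\end{align*}
Therefore $\sigma(\xi-z)\le\sigma\xi(\xi-a)/(2b)\le\nu\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Fix $t$ and let $z=(x^\star+x(t))/2\in\cA$. For each $e$, take the triple
$(z_e,\nu_e,q_e)$ of Lemma \ref{lem:mid} with $a=x_e^\star$ and
$b=x_e(t)$. Sum Lemma \ref{lem:path} over the users and divide by $t$:
\begin{equation}\label{eq:master}
 \frac{W^\star-W(x(t))}2
 +\frac1t\int_0^t\sum_e\Big(p_e-p_e\frac{z_e}{y_e}\Big)ds
 \le\frac\tau t\sum_eD(q_e\|p_e(0)).
\end{equation}
The integral is nonnegative by \eqref{eq:pf}.

With equal bids, \eqref{eq:pf} gives $z_e\le ny_e^\circ$. Monotonicity,
concavity and $w_e(0)=0$ then give $q_e\le w_e(z_e)\le np_e(0)$. Moreover,
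$\sum_eq_e\le W(z)\le W^\star$ and $\sum_ep_e(0)=W(y^\circ)\le W^\star$.
Since $\ln n\ge1$,
\[
 \sum_eD(q_e\|p_e(0))\le(\ln n-1)\sum_eq_e+\sum_ep_e(0)\le W^\star\ln n .
\]
Substituting in \eqref{eq:master} proves the theorem.
\end{proof}

\section{Round Complexity: A Matching Lower Bound}\label{sec:lower}

We build a random network from a sequence of stages with three links each.
We show that the answer in round $k$ is determined by the first $k$
stages. We then show that near-optimal throughput cannot be reached
without knowing the last stages.

For a rate vector $y$, write $y(S)=\sum_{e\in S}y_e$ and $|y|=y([n])$.
Throughout, $n$ is sufficiently large. All $o(\cdot)$ terms are as
$n\to\infty$, uniformly in $\epsilon$ and in the protocol.

\subsection{The network}

Set
\begin{gather*}
 M=\Big\lfloor\frac1{20\epsilon}\Big\rfloor,\quad
 L=\Big\lfloor\frac{\ln n}{20}\Big\rfloor,\quad H=ML,\quad K=(M-1)L,\\
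 \delta=n^{-0.21},\qquad\eta=n^{-0.65}.
\end{gather*}
The assumption $n^{-0.1}\le\epsilon\le1/80$ gives $H\le n^{0.1}\ln n$ and
\begin{equation}\label{eq:par}
 K\ge\frac{\ln n}{1000\epsilon},\qquad H\delta=o(\epsilon),\qquad
 \frac{H^2\eta}{\delta^2}=o(1),\qquad 7^L\le n^{0.1}.
\end{equation}

For each \emph{block} $b\in[M]$, draw nested sets of users
$S_{b,0}\supset S_{b,1}\supset\dots\supset S_{b,L}$. Each user joins
$S_{b,0}$ with probability $\delta$. Each member of $S_{b,l-1}$ remains in
$S_{b,l}$ with probability $1/7$. For the \emph{stage} $k=(b-1)L+l$, where
$l\in[L]$, put
\[
 S_k=S_{b,l},\qquad B_k=S_{b,l-1}\setminus S_{b,l}.
\]
Stage $k$ has three shared links, each of capacity $c_k=2+5k\delta\le3$. A
user's route contains
\begin{itemize}
\item one of the three links if the user is in $S_k$,
\item all three if the user is in $B_k$,
\item two of the three otherwise.
\end{itemize}
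The subset of the prescribed size is uniformly random. All these random
choices are made independently. In addition, every user has a private link
of capacity $\eta$. (To realize the routes as paths in a graph, order the
links and join consecutive links of a route by private links of large
capacity.)

Let $\cA_k$ be the feasible set defined by the private links and stages
$1,\dots,k$, so that $\cA=\cA_H$. Adding the three constraints of stage
$k$ shows that every $y\in\cA_k$ satisfies
\begin{equation}\label{eq:sum}
 2|y|+y(B_k)-y(S_k)\le3c_k,\qquad\text{and hence}\quad|y|\le9 .
\end{equation}

We may assume that the protocol uses exactly $K$ rounds. Consider a
\emph{simulated run}, in which the bid $p^k$ of round $k$ is answered by
the proportionally fair point $y^k$ of $\cA_k$. Let $\cF_k$ be generated
by the protocol's coins and the routes in stages $1,\dots,k$. Then $p^k$
is $\cF_{k-1}$-measurable and $y^k$ is $\cF_k$-measurable. Given $\cF_k$,
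the later routes of different users are independent.

\subsection{One stage per round}

The users in $S_k$ are cheap at stage $k$. The next lemma shows that,
whatever the bids, their total rate is offset by that of the expensive
users in $B_k$.

\begin{lemma}\label{lem:key}
With probability $1-o(1)$, we have $2y^k(S_k)\le y^k(B_k)+3\delta$ for all
$k\le K$.
\end{lemma}

\begin{proof}
Fix $k$, and condition on $\cF_{k-1}$ and on $U=S_k\cup B_k$. Write
$p=p^k$ and $y=y^k$. Let $R_e\subset\{1,2,3\}$ be the set of stage-$k$
links used by $e$. For each of the seven nonempty sets $R$, define
\[
 (G_R,\kappa_R)=
 \begin{cases}
 (U,\,1/21),&|R|=1,\\
 ([n]\setminus U,\,1/3),&|R|=2,\\
 (U,\,6/7),&|R|=3.
 \end{cases}
\]
Only users in $G_R$ can have $R_e=R$, and they do so independently with
probability $\kappa_R$.

\emph{Step 1: an estimate that is uniform over prices.} Let $\theta\ge0$
be a vector of prices on the shared links of the earlier stages, and let
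$\pi_e(\theta)$ be their sum along route $e$. For $s\ge0$ put
\[
 g_e(\theta,s)=\min\Big\{\eta,\frac{p_e}{\pi_e(\theta)+s}\Big\},\qquad
 f_G(\theta,s)=\sum_{e\in G}g_e(\theta,s),
\]
where $p_e/0=\infty$. For $0<v<\eta$, the level set
\[
 Q_v=\{e\in G_R:g_e(\theta,s)>v\}
    =\{e\in G_R:\pi_e(\theta)+s-p_e/v<0\}
\]
is determined by the signs of at most $n$ fixed linear forms in
$(\theta,s,1/v)$. There are at most $3H$ variables. Homogeneous halfspaces
in $\mathbb R^d$ have VC dimension $d$, so by Sauer's lemma at most
$(n+1)^{3H}$ level sets occur as $(\theta,s,v)$ varies.

Let $\Lambda=2H\ln(n+1)$. By Hoeffding's inequality, a fixed set
$Q\subset G_R$ satisfies
\[
 \big|\#\{e\in Q:R_e=R\}-\kappa_R\,\#Q\big|\le\sqrt{\Lambda\,\#Q}
\]
except with probability $2e^{-2\Lambda}$. Outside an event of probability
$14(n+1)^{-H}$, this therefore holds for all $R$ and all level sets. Assume
that it does. Integrating over $v\in(0,\eta)$ and using the
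Cauchy--Schwarz inequality gives, for all $R,\theta,s$,
\begin{equation}\label{eq:unif}
 \Big|\sum_{e:R_e=R}g_e(\theta,s)-\kappa_Rf_{G_R}(\theta,s)\Big|
 \le\sqrt{\Lambda\eta\,f_{G_R}(\theta,s)} .
\end{equation}

\emph{Step 2: the optimal prices.} Let $\theta$ and $\mu_1,\mu_2,\mu_3$ be
Lagrange multipliers for $y$ on the earlier shared links and on the links
of stage $k$. We omit $\theta$ from now on and write
$\mu(R)=\sum_{i\in R}\mu_i$. The KKT conditions give $y_e=g_e(\mu(R_e))$.

Let $Y_R$ be the total rate of the users with $R_e=R$, and let
$f=f_{G_R}(\mu(R))$. Since $Y_R\le9$ and $\Lambda\eta\le1$,
\eqref{eq:unif} gives $f/21\le9+\sqrt f$, so $\sqrt f\le28$. Thus
\begin{equation}\label{eq:Y}
 |Y_R-\kappa_Rf_{G_R}(\mu(R))|\le\gamma:=28\sqrt{\Lambda\eta}=o(\delta).
\end{equation}

\emph{Step 3: low-priced links attract little extra flow.} Relabel the
links so that $\mu_3$ is largest. We claim that
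\begin{equation}\label{eq:bal}
 Y_1\le Y_3+2\gamma,\qquad Y_2\le Y_3+2\gamma .
\end{equation}
If $\mu_3=0$, all three multipliers vanish and \eqref{eq:Y} gives the
claim. Otherwise link 3 is full, so it carries at least as much as link 1.
Cancelling the common users gives $Y_1+Y_{12}\le Y_3+Y_{23}$. Each $f_G$
is nonincreasing and $\mu_2+\mu_3\ge\mu_1+\mu_2$, so \eqref{eq:Y} gives
$Y_{23}\le Y_{12}+2\gamma$. This proves the first inequality, and the
second is symmetric.

Finally, $g_e(s)\le3g_e(3s)$, so $f_U(\mu_3)\le3f_U(\mu_1+\mu_2+\mu_3)$.
By \eqref{eq:Y} and \eqref{eq:bal},
\begin{align*}
 y(S_k)=Y_1+Y_2+Y_3&\le\tfrac17f_U(\mu_3)+7\gamma\\
 &\le\tfrac37f_U(\mu_1+\mu_2+\mu_3)+7\gamma
 \le\tfrac12\big(y(B_k)+\gamma\big)+7\gamma .
\end{align*}
Since $15\gamma\le3\delta$, a union bound over $k$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:consistent}
With probability $1-o(1)$, the simulated run coincides with the run on the
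full network.
\end{lemma}

\begin{proof}
Condition on $\cF_k$, and suppose that $y=y^k$ satisfies the inequality of
Lemma \ref{lem:key}. Adding it to \eqref{eq:sum} gives
$2|y|+y(S_k)\le3c_k+3\delta$.

Consider a link of a later stage. A user outside $S_k$ uses it with
conditional probability $2/3$ if that stage is in the same block, and at
most $(2+\delta)/3$ if it is in a later block. The load of $y$ on this
link therefore has conditional mean at most
\[
 \tfrac13\big(2|y|+y(S_k)\big)+\tfrac\delta3|y|\le c_k+4\delta .
\]
Its conditional variance is at most $\sum_ey_e^2\le9\eta$, and the
capacity is at least $c_k+5\delta$. By Chebyshev's inequality, the link is
overloaded with probability at most $9\eta/\delta^2$.

There are at most $3H^2$ pairs of a round and a later link. By
\eqref{eq:par} and Lemma \ref{lem:key}, with probability $1-o(1)$ every
$y^k$ lies in $\cA$. Since $\cA\subset\cA_k$, we then have $y^k=N(p^k)$
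for all $k$. The two runs agree by induction on $k$.
\end{proof}

\subsection{The gap in throughput}

\begin{lemma}\label{lem:output}
With probability $1-o(1)$, the output $\hat x$ of the simulated run is
infeasible or satisfies $|\hat x|\le3+o(\epsilon)$.
\end{lemma}

\begin{proof}
Condition on $\cF_K$, which determines $\hat x$. We may assume
$\hat x\in\cA_K$. Stage $K+1$ opens a new block, so each user uses a given
link of that stage with probability $(2+\frac57\delta)/3\ge2/3$. By
Chebyshev's inequality, the load on that link is at least
$\frac23|\hat x|-\delta$, except with probability $9\eta/\delta^2$.
Feasibility then forces $|\hat x|\le\frac32(c_H+\delta)=3+o(\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:optimum}
With probability $1-o(1)$, there is a $z\in\cA$ with
$|z|\ge3+15\epsilon-\delta$.
\end{lemma}

\begin{proof}
Let $Z=3(1+\frac1{4M})$, so that $3+15\epsilon\le Z\le4$. Define
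\[
 z_e=\frac{7^LZ}{Mn\delta}\;\#\{b:e\in S_{b,L}\}.
\]
Then $z_e\le4n^{-0.69}\le\eta$, so the private links are respected. Each
block contributes $Z/M$ to the mean of $|z|$.

Consider a shared link in block $b$. A member of $S_{b,L}$ uses it with
probability $1/3$. Since blocks are independent, a member of $S_{b',L}$
with $b'\ne b$ uses it with probability at most $(2+\delta)/3$. As
$\delta\le1/(2M)$, the mean load is at most
\[
 \frac Z{3M}\big(1+(M-1)(2+\delta)\big)
 \le\Big(1+\frac1{4M}\Big)\Big(2-\frac1{2M}\Big)\le2 .
\]
Each of the $3H$ loads, and $|z|$ itself, is a sum of independent
variables in $[0,\eta]$ with total mean at most $4$. Its variance is
therefore at most $4\eta$. By Chebyshev's inequality and \eqref{eq:par},
all these sums are within $\delta$ of their means with probability
$1-o(1)$. On that event $z$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
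On $[0,\eta]$ we have $(1-\eta)s\le\ln(1+s)\le s$, and
$\eta,\delta=o(\epsilon)$. With probability $1-o(1)$, the conclusions of
Lemmas \ref{lem:consistent}--\ref{lem:optimum} all hold. A feasible output
then has $W(\hat x)\le3+o(\epsilon)$, whereas
\[
 (1-\epsilon)W^\star\ge(1-\epsilon)(1-\eta)(3+15\epsilon-\delta)
 \ge3+11\epsilon .
\]
So a protocol with $K$ rounds succeeds with probability $o(1)$. The bound
on $K$ in \eqref{eq:par} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

The need for vanishing step sizes in Kelly's decomposition comes from the
classical user update. Under rule \eqref{eq:rule}, users on unrelated
clocks drive an undamped network to the system optimum. With a common
clock, and in the range $n\ge\epsilon^{-10}$, their worst-case number of
rounds is optimal up to a constant factor among all protocols. We have not
optimized the exponent $10$ or the constants.

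Our model assumes that users follow the rule and measure their rates
without delay. Feedback delays remain to be studied. So do users with a
nonseparable utility of several rates, for whom the factors $1/r$ in Lemma
\ref{lem:step} differ between coordinates and the argument no longer
applies.

\appendix
\section{An Inexact Network}\label{app}

A window scheme such as that of \cite{MW} reaches $N(p)$ only in the
limit. The resulting errors do not accumulate.

\begin{prop}
In Theorem \ref{thm:rate}, suppose that $y^\circ$ and the measurable path
$y(t)$ are positive and feasible, but satisfy \eqref{eq:pf} only with the
right side multiplied by $1+\beta$, where $\beta\ge0$. Then for
$t\ge\tau$,
\[
 W(x(t))\ge\Big(1-\frac{2\tau\ln((1+\beta)n)}t-6\beta\Big)W^\star .
\]
\end{prop}

\begin{proof}
We first show that $p^+\le w(u)+p/4$. By concavity, $\xi\sigma\le w(\xi)$.
If $r\ge1$, then $p^+=u\sigma\le uw(\xi)/\xi\le w(u)$. If $r<1$, then
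$p^+=rp\le r^2p+p/4$ and $r^2p=\xi\sigma\le w(u)$.

Window lengths do not increase. So for a user with $J$ complete windows,
\[
 \int_0^tp\,ds\le\tau p(0)+\sum_{j\le J}\tau_jp_{j+1}
 \le\tau p(0)+t\,w(x(t))+\frac14\int_0^tp\,ds ,
\]
where the last step uses concavity and $w\ge0$. Summing over the users
gives $\frac1t\int_0^t\sum_ep_e\,ds\le\frac83W^\star$.

Inequality \eqref{eq:master} still holds, and its second term is now at
least $-\frac83\beta W^\star$. Its right side is bounded as before, with
$(1+\beta)n$ in place of $n$. Multiplying by two proves the claim.
\end{proof}

\end{document}
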